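# The Memory Cost of Learned Bloom Filters Resilient to Computationally Unbounded Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almashaqbeh, Bishop and Tirmazi built learned Bloom filters (LBFs) that resist adaptive polynomial-time adversaries, assuming one-way functions. They left computationally unbounded adversaries as an open problem. We solve this problem for static filters with a deterministic query algorithm, and we determine the memory needed up to $o(n)$ bits. For worst-case sets of $n$ keys, $t$ adversarial queries and false positive rate $\varepsilon\le 1/2$, the optimum is
$$\min_{0<\delta\le\varepsilon}\Big\{n\log\tfrac1\delta+tH(\delta)\Big\}\pm o(n),$$
where $H$ is the binary entropy. This holds when $t$ and $1/\varepsilon$ are polynomially bounded in $n$, the domain is at least a large polynomial, and the element length and security parameter are at most $n^{1/6}$. The construction is unconditional, runs in polynomial time, and is Bet-or-Pass secure. Its learning model is public and the rest of its state is secret. We show that this much secrecy is necessary over superpolynomial domains, unless the public part is very large. Assuming one-way functions, a variant with a public table resists polynomial-time adversaries using $n\log\frac1\varepsilon+o(n)+O(\lambda)$ bits beyond the model, where $\lambda$ is the security parameter.

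## 1 Introduction

A Bloom filter stores a set $S$ of $n$ keys in compressed form. It accepts every key, and it accepts any other element with probability at most $\varepsilon$, called the false positive rate (FPR). A classical Bloom filter (CBF) treats all elements alike. A learned Bloom filter (LBF) [16] consults a trained model, so that it can spend its memory where typical queries benefit most.

The usual FPR guarantee applies to queries chosen independently of the filter. An adversary who sees earlier answers may learn enough to predict new false positives. Naor and Yogev [20] and Naor and Oved [19] formalized this threat for CBFs. Almashaqbeh, Bishop and Tirmazi [1] extended their games to LBFs. The strongest construction in [1] is Bet-or-Pass secure and uses $m_L+O(n\log\frac1\varepsilon+\lambda)$ bits, where $m_L$ is the size of the model and $\lambda$ is the security parameter. It assumes one-way functions and a polynomial-time adversary, and [1] asks for constructions that resist unbounded adversaries.

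Against such adversaries, memory has to grow with the number $t$ of queries. The right rate of growth has not been known even for CBFs. The construction of [20] uses $O(n\log\frac1\varepsilon+t)$ bits, while the attack in the same paper forces only logarithmic growth in $t$.

### 1.1 Contributions

Let $u$ be the size of the domain, and define
$$\Phi=\Phi(n,t,\varepsilon)=\min_{0<\delta\le\varepsilon}\Big\{n\log\tfrac1\delta+tH(\delta)\Big\}.$$
Our results concern static filters in the *steady* setting, where queries are deterministic and leave the state unchanged. We assume that $\varepsilon\le1/2$ and that $t$ and $1/\varepsilon$ are polynomially bounded in $n$.

**An unconditional construction.** For $\lambda,\log u\le n^{1/6}$, we construct Recycled-LBF. Its model may assign each element $x$ its own target rate $\rho(x)\le\delta$. The answers to any $t$ adaptive queries on distinct non-keys are within statistical distance $2^{-\lambda}$ of independent coins with these biases. The model is public, and the secret state has
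$$\sum_{x\in S}\log\tfrac1{\rho(x)}+tH(\delta)+o(n+t\delta)$$
bits (Theorem 2). With this split of the state, the filter is secure in all four LBF games of [1]. The best constant rate gives $\Phi+o(n)$ bits.

Since $\Phi=O(n\log(\frac1\varepsilon+\frac tn))$, the dependence on $t$ falls from linear to logarithmic. For constant $\varepsilon$ and $t=n\log n$, for example, we use $(1+o(1))\,n\log\log n$ bits, where the bound of [20] is $O(n\log n)$.

**A matching lower bound.** If $u$ is at least a large polynomial in $n$, every filter for worst-case sets needs $\Phi-o(n)$ bits, even for Always-Bet security (Theorems 4 and 5). So Bet-or-Pass security costs only $o(n)$ bits more than Always-Bet security. For constant $\varepsilon$ and $t/n\to\infty$, the optimal number of bits per key is
$$\log\tfrac tn+\log\ln\tfrac tn+\log e+o(1).$$
If $u$ is superpolynomial, the lower bound applies to the *secret* memory alone, even when the filter may also publish $o(n\log u/\log n)$ bits. A public model or table of that size therefore cannot replace secret state.

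**The optimal constant in the computational setting.** Assuming one-way functions, PRF-LBF is secure in all four games against polynomial-time adversaries. It uses $m_L+n\log\frac1\varepsilon+o(n)+O(\lambda)$ bits, of which only $\lambda$ are secret (Theorem 3). This lowers the leading constant in the theorem of [1] to $1$, which is optimal over large domains [5]. It is a short consequence of a building block for our first construction.

### 1.2 Related Work

**Security of Classical Bloom Filters.** The closest work is that of Naor and Yogev [20]. Besides the construction above, they give a learning attack that breaks an $m$-bit filter over a large domain with $m\,2^{O(m/n)}$ queries. Our lower bound also proceeds by learning the state, but it accounts exactly for the information in each answer. A simple alternative to their construction is to make false positives so rare that the adversary is unlikely to see one. This takes about $n\log(t/\varepsilon)$ bits for Always-Bet security, which is $\Omega(n\log n)$ already at $t=n$.

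Naor and Oved [19] introduced Bet-or-Pass security, along with the view that a robust filter should behave like a biased coin. Lotan and Naor [18] and Tirmazi [24] study this notion further. Filić et al. [10] give a simulation-based definition, similar in spirit to our Definition 3. Bender et al. [3] study a different problem, in which the filter repairs its false positives.

**Security of Learned Bloom Filters.** We follow [1] in sending every query through a secure filter, whatever the model predicts. Element-dependent rates come from partitioned LBFs [25] and weighted filters (see [4]).

**Techniques.** Our tables combine filters based on linear systems [6, 22], in a variable-length form (compare [14]), with a standard search for successful seeds (see [17]). Sharing one hash description among buckets is the splitting trick of [7]. The principle that a process needs only as much fresh randomness as its output reveals underlies random bit recycling [15] and resolvability [12]. We also use inclusion–exclusion under limited independence [9] and Patarin's method of comparing transcript probabilities [21].

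### 1.3 Future Directions

**Efficiency.** Our bounds are asymptotic, and the lower-order terms vanish slowly. Queries take polynomial time, whereas those of [20] take constant time. Reaching $\Phi+o(n)$ bits with constant-time queries remains open.

**Unsteady and dynamic filters.** Our lower bound relies on deterministic answers, and our tables do not support insertions. We do not determine the optimum in either of these settings.

## 2 Preliminaries

**Notation.** The domain $\mathfrak D$ has $u$ elements, written as $\lceil\log u\rceil$-bit strings. Logarithms are binary, $[m]=\{1,\dots,m\}$, and $z^+=\max(z,0)$. The notation $\tilde O$ hides polylogarithmic factors. We often use $H(\delta)\le\delta\log(e/\delta)$.

**Standard tools.** A random polynomial of degree less than $d$ over a finite field is a $d$-wise independent function. The field $\mathbb F_{2^w}$ can be constructed deterministically in time polynomial in $w$ [23]. One-way functions imply pseudorandom functions (PRFs) with $\lambda$-bit keys and any polynomial input and output lengths [11, 13]. The Elias code [8] is prefix-free and encodes $i\ge1$ in at most $\log i+2\log(1+\log i)+1$ bits.

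**Theorem 1 (Bellare–Rompel [2]).** Let $\kappa\ge4$ be even, and let $X$ be a sum of $\kappa$-wise independent variables in $[0,1]$. For every $D>0$,
$$\Pr\big[|X-\mathbb EX|\ge D\big]\le 8\Big(\frac{\kappa\,\mathbb EX+\kappa^2}{D^2}\Big)^{\kappa/2}.$$

**The function $\Phi$.** We need the following estimates.

**Lemma 1.** Let $\varepsilon\le1/2$, and let $\delta^*$ attain the minimum in $\Phi$.

(a) We have $t\delta^*\le3n$ and $\Phi=O(n\log(\frac1\varepsilon+\frac tn))$.

(b) If $t,1/\varepsilon\le n^c$ for a constant $c$, then $\Phi\le cn\log n+O(\log n)$, and $\delta^*\ge n^{-c}/2$ for large $n$.

(c) If $q=t/n\to\infty$ and $\varepsilon q\ln q\ge1$, then $\Phi=n\log(eq\ln q)+o(n)$.

*Proof.* (a) Since $H'$ is decreasing, every $\delta\le1/2$ satisfies
$$H(\delta)-H(\delta/2)=\delta\int_{1/2}^1H'(\delta z)\,dz\ge2\delta\,(1-H(1/4))>\delta/3.$$
Comparing $\delta^*$ with $\delta^*/2$ gives $t\delta^*/3\le n$. For the second claim, take $\delta=\min(\varepsilon,n/t)$.

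(b) Take $\delta=n^{-c}$, and then use $n\log(1/\delta^*)\le\Phi$.

(c) For the upper bound, take $\delta=1/(q\ln q)$. For the lower bound, (a) gives $H(\delta^*)\ge\delta^*\log(q/3)$. The minimum of $\log(1/\delta)+\delta q\log(q/3)$ over $\delta>0$ is $\log(eq\ln(q/3))$. ∎

## 3 Definitions and Adversarial Models

### 3.1 LBF Definition

In [1], the adversary may see the filter's state apart from its secret keys. We make this split explicit so that both parts can be counted.

**Definition 1.** A *steady filter* has a randomized construction algorithm and a deterministic query algorithm. The construction maps each $S\subseteq\mathfrak D$ of size $n$ to a public string $P$ and a secret string $K$. Given $(P,K)$, the query algorithm accepts a set $A(P,K)$ that always contains $S$. All randomness needed at query time is stored in $P$ or $K$.

In our LBFs, the model and its thresholds occupy $m_L$ bits of $P$. We use them only through the rates they prescribe.

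**Definition 2.** A *rate function* with cap $\delta\le1/2$ and precision $L$ is an efficiently computable map $\rho:\mathfrak D\to(0,\delta]$ whose values are multiples of $2^{-L}$. Its cost on $S$ is $W_\rho(S)=\sum_{x\in S}\log(1/\rho(x))$.

The partition used in [1] corresponds to a rate function with two values, one on each side of the model's threshold. A CBF corresponds to a constant $\rho$. The rate function may depend on $S$ in any way, and may come from poisoned training data. It must respect the cap and be fixed before the filter draws its own coins.

### 3.2 Security Games

We restate the learned Bet-or-Pass game of [1] in these terms.

`LBPGame`$(\mathcal A,t,\lambda)$:

1. $\mathcal A$ chooses a set $S$ of size $n$.
2. The challenger builds $(P,K)$ and gives $P$ to $\mathcal A$.
3. $\mathcal A$ makes at most $t$ adaptive membership queries. It may also call the training and construction algorithms, which run with fresh coins and return their public outputs.
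4. $\mathcal A$ passes or bets on an element $x^*$. A bet wins if $x^*\in A(P,K)\setminus S$ and $x^*$ was not queried.
5. The profit is $1/\varepsilon$ for a win, $-1/(1-\varepsilon)$ for a loss, and $0$ for a pass.

The fully adaptive `LFAGame` forbids passing. The partially adaptive `LPAGame` also replaces a prescribed fraction of the queries by uniformly random ones. The Always-Bet `LABGame` is `LFAGame` without access to $P$ or to the extra oracles.

A filter is *$(n,t,\varepsilon)$-secure* in `LBPGame` if the expected profit is at most $\mathrm{negl}(\lambda)$. It is secure in the other games if the winning probability is at most $\varepsilon+\mathrm{negl}(\lambda)$.

### 3.3 Relationships between Security Notions

Our constructions have one property that implies security in all four games.

**Definition 3.** The *ideal experiment* produces $P$ and runs the extra oracles as above. It answers $1$ on $S$. On each $x\notin S$, it answers with an independent coin of bias $\rho(x)$, tossed once. A filter is *$(t,\eta)$-ideal* against a class of adversaries if none of them distinguishes the real and ideal experiments with advantage above $\eta$ using $t$ membership queries.

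**Lemma 2.** Let $\rho\le\varepsilon\le1/2$. Against a $(t+1,\eta)$-ideal filter, the expected profit in `LBPGame` is at most $2\eta/\varepsilon$. The winning probability in each of the other games is at most $\varepsilon+\eta$.

*Proof.* Each game can be run with $t+1$ queries, the last of which tests $x^*$. In the ideal experiment, a bet wins with probability at most $\varepsilon$ given the adversary's view, so its expected profit is at most $0$. In the real experiment, the probabilities of a win and of a loss each change by at most $\eta$. The expected profit thus changes by at most $\eta/\varepsilon+\eta/(1-\varepsilon)\le2\eta/\varepsilon$. ∎

An adversary who always bets and wins with probability $q$ has expected profit $(q-\varepsilon)/(\varepsilon(1-\varepsilon))$. Hence security in `LBPGame` implies security in `LFAGame`, which implies security in `LABGame` [1, 19].

## 4 Our Constructions

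Both constructions use a table in which each element $x$ has its own random *tape* $R(x)$. They differ in how the tapes are generated.

**Lemma 3 (Tables).** Let $s\ge64$ and $\kappa,L\ge1$. There are a tape length $w$ with $s^3\le w=O(\kappa(s^3L+sL^2))$ and deterministic algorithms Build and Test, running in time polynomial in $s,\kappa,L$, with the following properties. Build reads $(\rho(x),R(x))_{x\in S}$, where $|S|\le s$, and returns a table $M$ or fails. Test reads only $M$, $\rho(x)$ and $R(x)$.

(a) If Build succeeds, every key passes Test, and $M$ is self-delimiting with
$$|M|\le W_\rho(S)+O\big(s\log\log s/\log s+\log(\kappa L)\big).$$

(b) If the tapes of the keys are independent and uniform, Build fails with probability at most $2^{-\kappa}$.

(c) For every table $M$, an element with a uniform tape passes with probability exactly $\rho(x)$.

*Proof.* Write $\rho(x)=2^{-d(x)}\beta(x)$, where $d(x)\le L$ is an integer and $\beta(x)\in(1/2,1]$. Let $d=\sum_{x\in S}d(x)$, and let $G$ be the power of two in $[s/\log s,\,2s/\log s)$.

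A tape has $\kappa$ sections, one for each attempt at building. Each section contains:

- vectors $a_{x,1},\dots,a_{x,L}\in\mathbb F_2^{sL+3}$ and bits $b_{x,1},\dots,b_{x,L}$;
- a group number $g(x)\in[G]$;
- $L$-bit fractions $f_{x,1},\dots,f_{x,s^3}\in[0,1)$.

A table stores an attempt number, the integer $d$, a vector $z\in\mathbb F_2^{d+3}$, and Elias codes of indices $i_1,\dots,i_G\in[s^3]$. Test pads $z$ with zeros and reads the section for the stored attempt. The element $x$ passes if
$$\langle a_{x,i},z\rangle=b_{x,i}\ \text{ for all }i\le d(x),\qquad\text{and}\qquad f_{x,i_{g(x)}}<\beta(x).$$
Since $\beta(x)$ is a multiple of $2^{-L}$, this gives (c).

In each attempt, Build solves the $d$ linear equations of the keys. It lets $i_g$ be the least index that satisfies the second condition for all keys in group $g$. Let $\pi_g$ be the product of $\beta(x)$ over these keys. The attempt succeeds if $z$ and all the $i_g$ exist and $\sum_gi_g\pi_g\le8G$. Build returns the first successful attempt.

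For (b), we bound the three ways an attempt can fail. For this purpose, extend each list of fractions to an infinite one. Given the groups, $i_g$ is then geometric with mean $1/\pi_g$.

- The $d$ rows, restricted to $d+3$ coordinates, are linearly dependent with probability at most $2^d2^{-(d+3)}=1/8$.
- By Markov's inequality, $\sum_gi_g\pi_g>8G$ with probability at most $1/8$.
- Each key in a group at most doubles $1/\pi_g$, so $\mathbb E\,i_g\le(1+1/G)^s\le s^{3/2}$. Some index therefore exceeds $s^3$ with probability at most $Gs^{-3/2}\le1/8$.

So each attempt fails with probability less than $1/2$, independently of the others.

For (a), the inequality of arithmetic and geometric means gives
$$\sum_g\log i_g\le\sum_{x\in S}\log\tfrac1{\beta(x)}+3G\le s+3G.$$
By concavity, the Elias codes take at most $G+2G\log(4+s/G)$ bits more than $\sum_g\log i_g$. The rest of the table takes $d+O(\log(\kappa sL))$ bits. Finally, $d+\sum_{x\in S}\log(1/\beta(x))=W_\rho(S)$. ∎

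**Construction 1: Recycled-LBF.** We split the keys into buckets and build one table per bucket. Generating the tapes of a bucket takes a long seed, but the answers reveal little about that seed. Each bucket therefore stores only a short string, slightly longer than the entropy of its answers. One affine map, shared by all buckets, expands these strings into seeds.

Fix a constant $c$. Let $N$ be sufficiently large and satisfy
$$n+t\delta\le N,\qquad L\le c\log N,\qquad \lambda,\ \log u\le N^{1/6}.\tag{1}$$
Let $J$ be the power of two in $[N^{4/5},2N^{4/5})$, and set
$$s=\lceil2N/J\rceil,\qquad\kappa=2\lceil\lambda+\log N\rceil,\qquad k_0=\Big\lceil \frac{tH(\delta)}J+9L\sqrt{\kappa s}\Big\rceil+2\kappa.$$
Then $s=\Theta(N^{1/5})$ and $\kappa=o(s)$. Take $w$ from Lemma 3, and let $\ell=8sw$.

We read a seed $\xi\in\mathbb F_{2^\ell}$ as the $8s$ coefficients of a polynomial $R_\xi$ over $\mathbb F_{2^w}$. Since $w\ge\log u$, we can regard $\mathfrak D$ as a subset of $\mathbb F_{2^w}$. Since $k_0=O(sL)$ is less than $\ell$, we can regard $\{0,1\}^{k_0}$ as a subset of $\mathbb F_{2^\ell}$.

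- *Construction algorithm.* Independently sample a $\kappa$-wise independent function $h:\mathfrak D\to[J]$, uniform $\alpha,\gamma\in\mathbb F_{2^\ell}$, and uniform $K_1,\dots,K_J\in\{0,1\}^{k_0}$. For each $j$, run Build on $S_j=S\cap h^{-1}(j)$ with tapes $R_{\alpha K_j+\gamma}$ to obtain $M_j$. If $|S_j|>s$ or Build fails, set $M_j=\bot$.
- *Query algorithm.* Let $j=h(x)$. Accept if $M_j=\bot$, or if $x$ passes Test with table $M_j$ and tape $R_{\alpha K_j+\gamma}(x)$.

The public part is the model. The secret part is $(h,\alpha,\gamma,(K_j,M_j)_{j\in[J]})$.

**Construction 2: PRF-LBF.** Use a single table with $s=\max(n,64)$ and $\kappa=\lambda$. Choose a $\lambda$-bit key $\mathsf{sk}$ and a fresh $\lambda$-bit nonce, and let $R(x)=\mathrm{PRF}_{\mathsf{sk}}(\text{nonce},x)$. Queries are answered by Test. If Build fails, the filter accepts everything. The model, nonce and table are public, and only $\mathsf{sk}$ is secret.

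## 5 Security and Performance Analysis

We first analyze the two constructions. We then prove the lower bound and combine the results.

### 5.1 Computationally Unbounded Adversary

Throughout this subsection, the parameters are those of Construction 1. The first lemma shows that $h$ spreads weight evenly among the buckets.

**Lemma 4.** Let $(x_i,v_i)_{i\le m}$ be a random sequence, independent of $h$, with distinct $x_i\in\mathfrak D$ and $v_i\in[0,1]$. Suppose that $\sum_i\mathbb E[v_i\mid\text{past}]\le V$ always holds, for a fixed $V\le3N$. Then for each $j$, except with probability $9\cdot2^{-\kappa}$,
$$\sum_{i:\,h(x_i)=j}v_i\le V/J+9\sqrt{\kappa s}.$$

*Proof.* Let $a=\sqrt{\kappa/N}\le1$. For $v\in[0,1]$ we have $e^{av}\le1+(a+a^2)v$. Conditioning step by step gives $\mathbb E\exp(a\sum_iv_i)\le\exp((a+a^2)V)$. By Markov's inequality, $\sum_iv_i\le V+4\sqrt{\kappa N}$ except with probability $e^{3\kappa-4\kappa}\le2^{-\kappa}$.

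Fix a sequence that satisfies this bound. Over the choice of $h$, the sum in bucket $j$ has mean at most $V/J+4\sqrt{\kappa s}$. The mean is also at most $7N/J\le3.5s$. Since $\kappa\le s/2$, Theorem 1 with $D=5\sqrt{\kappa s}$ bounds the remaining failure probability by $8(4/25)^{\kappa/2}\le8\cdot2^{-\kappa}$. ∎

The second lemma shows that, within one bucket, a typical pattern of answers is almost as likely as in the ideal experiment.

**Lemma 5.** Fix a set $S'$ with $|S'|\le s$, distinct $x_1,\dots,x_m\notin S'$, and bits $y_1,\dots,y_m$. Write $\rho_i=\rho(x_i)$ and $Q=\prod_i\rho_i^{y_i}(1-\rho_i)^{1-y_i}$. Assume that
$$\sum_iy_i\le s,\qquad\sum_i\rho_i\le s,\qquad Q\ge2^{2\kappa-k_0}.$$
Say that a seed $\xi$ *matches* if, with tapes $R_\xi$, Build succeeds on $S'$ and Test answers $y_i$ on each $x_i$. Let $F$ be the fraction of strings $K'\in\{0,1\}^{k_0}$ for which $\alpha K'+\gamma$ matches. Then
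$$\mathbb E_{\alpha,\gamma}\,(1-F/Q)^+\le3\cdot2^{-\kappa}.$$

*Proof.* Let $q$ be the probability that a uniform seed matches. Under such a seed, the tapes are $8s$-wise independent. By Lemma 3, the probability that Build succeeds and all $x_i$ with $y_i=1$ pass is at least $(1-2^{-\kappa})\prod_{y_i=1}\rho_i$.

Condition on any such outcome of the at most $2s$ tapes involved. The events that the remaining $x_i$ pass are $6s$-wise independent, with probabilities $\rho_i$. Consider the inclusion–exclusion formula for the probability that none of them occurs. Its truncations at orders $6s-1$ and $6s$ are the same as under full independence. By the Bonferroni inequalities, these truncations enclose both that probability and $\Pi=\prod_{y_i=0}(1-\rho_i)$. They differ by at most
$$s^{6s}/(6s)!\le(e/6)^{6s}\le2^{-6s}.$$
Since $\rho_i\le1/2$, we have $\Pi\ge4^{-\sum_i\rho_i}\ge2^{-2s}$. Therefore
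$$q\ge(1-2^{-\kappa})(1-2^{-4s})\,Q\ge(1-2^{1-\kappa})\,Q.$$

The seeds $\alpha K'+\gamma$ are uniform and pairwise independent. So $F$ has mean $q$ and variance at most $q2^{-k_0}$. Since $q\ge Q/2$,
$$\mathbb E(1-F/q)^+=\tfrac12\,\mathbb E|1-F/q|\le\tfrac12(q2^{k_0})^{-1/2}\le2^{-\kappa}.$$
The lemma follows from $(1-F/Q)^+\le2^{1-\kappa}+(1-F/q)^+$. ∎

**Theorem 2.** Assume (1), with $N$ sufficiently large. For every set $S$ of size $n$ and every rate function with cap $\delta$ and precision $L$, Recycled-LBF is a steady filter that is $(t,2^{-\lambda})$-ideal against computationally unbounded adversaries. Apart from evaluating the model, its algorithms run in time polynomial in $N$. Its secret part always has at most
$$W_\rho(S)+tH(\delta)+O(N\log\log N/\log N)$$
bits.

*Proof.* Completeness and the running time follow from Lemma 3 and the rule for $\bot$.

*Memory.* The tables take $W_\rho(S)+O(N\log\log N/\log N)$ bits. The strings $K_j$ take $Jk_0=tH(\delta)+\tilde O(N^{59/60})$ bits. The pair $(\alpha,\gamma)$ takes $2\ell=\tilde O(\kappa s^4)=\tilde O(N^{29/30})$ bits. The function $h$ takes $O(\kappa\log(uN))=O(N^{1/3})$ bits.

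*Security.* The extra oracles use fresh coins, so the distinguisher can simulate them. Fix $S$, the model, and the distinguisher's coins. We may assume that it makes a fixed number $m\le t$ of distinct queries, all outside $S$.

An answer string $y\in\{0,1\}^m$ then determines the queries $x_1,\dots,x_m$. Its probability in the ideal experiment is
$$Q(y)=\prod_i\rho(x_i)^{y_i}(1-\rho(x_i))^{1-y_i}.$$
Its real probability $Q'(y)$ is the probability that the filter answers $y_i$ on each of these fixed elements $x_i$.

Call the pair $(y,h)$ *balanced* if the keys, queries and answers in every bucket satisfy the hypotheses of Lemma 5. Draw $y$ from $Q$, independently of $h$. Let $\iota_i$ be minus the logarithm of the $i$-th factor of $Q(y)$. Then $0\le\iota_i\le L$, and $\mathbb E[\iota_i\mid\text{past}]=H(\rho(x_i))\le H(\delta)$. We apply Lemma 4 four times:

- to the keys with weights $1$, and to the queries with weights $y_i$ and with weights $\rho(x_i)$, each time with $V=N$;
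- to the queries with weights $\iota_i/L$ and $V=tH(\delta)/L\le t\delta(L+2)/L\le3N$.

The first three applications bound the sums in a bucket by $N/J+9\sqrt{\kappa s}\le s$. The fourth bounds the sum of the $\iota_i$ in a bucket by $k_0-2\kappa$. So $(y,h)$ is unbalanced with probability at most $36J2^{-\kappa}$.

Now fix a balanced pair. Let $F_j$ and $Q_j$ be the quantities of Lemma 5 for bucket $j$, so that $Q(y)=\prod_jQ_j$. Given $h$, $\alpha$ and $\gamma$, the strings $K_j$ are independent. Hence
$$\frac{Q'(y\mid h)}{Q(y)}\ge\mathbb E_{\alpha,\gamma}\prod_j\frac{F_j}{Q_j}\ge1-\sum_j\mathbb E_{\alpha,\gamma}\Big(1-\frac{F_j}{Q_j}\Big)^+\ge1-3J2^{-\kappa}.$$
The statistical distance between the two experiments is therefore
$$\sum_y\big(Q(y)-Q'(y)\big)^+\le\mathbb E_{y\sim Q,\,h}\Big(1-\frac{Q'(y\mid h)}{Q(y)}\Big)^+\le39J2^{-\kappa}\le2^{-\lambda}.\qquad∎$$

The filter keeps the benefit of the model. On non-keys drawn from a benign distribution, its FPR is $\mathbb E\rho(x)\pm2^{-\lambda}$, which can be far below the cap.

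### 5.2 Polynomial-Time Adversary

**Theorem 3.** Assume that one-way functions exist, and let $n$, $L$, $\log u$ and $1/\varepsilon$ be polynomially bounded in $\lambda$. For every rate function with cap $\varepsilon\le1/2$ and every polynomial $t$, PRF-LBF is $(n,t,\varepsilon)$-secure in all four games against polynomial-time adversaries. This holds even if the construction oracle reuses $\mathsf{sk}$. The memory is
$$m_L+W_\rho(S)+O(n\log\log n/\log n+\lambda).$$
A suitable constant rate gives $W_\rho(S)=n\log\frac1\varepsilon+O(1)$.

*Proof.* The memory bound is Lemma 3(a). For the last claim, round $\varepsilon$ down to precision $L=\lceil\log(2n/\varepsilon)\rceil$.

Replace the PRF by a random function in both the real and the ideal experiment. This changes the distinguishing advantage negligibly. Except with negligible probability, all nonces are distinct and Build succeeds on $S$.

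The public table depends only on the tapes of the keys, and the oracle outputs depend only on tapes with other nonces. Given all of these, the tapes of the non-keys are independent and uniform. By Lemma 3(c), the answers then have exactly the ideal distribution. So the filter is $(t+1,\mathrm{negl}(\lambda))$-ideal, and Lemma 2 applies. ∎

### 5.3 Memory Lower Bound

Fix a constant $c\ge1$. Consider any steady filter with $P\in\{0,1\}^p$ and $K\in\{0,1\}^k$. Strings of variable length can be padded to a fixed length with one extra bit. We make no assumption about running times. Let $r\ge1$ be an integer such that
$$\log u\ge(p+rk)/n+(2c+2)\log n,\tag{2}$$
and put $\sigma=p/r+2\log n$.

The adversary chooses $S$ uniformly among the sets of size $n$. Let $\nu$ be the conditional distribution of $K$ given $(S,P)$. For $T\supseteq S$, let
$$\mu_T(K)=|A(P,K)\cap T|/|T|$$
be the density of the accepted set inside $T$.

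The secret has two tasks. It must keep the accepted set sparse while covering $S$, and it must remain unpredictable. The next lemma finds a test set $T$ on which the costs of these tasks add up, and on which the public part gives little help.

**Lemma 6.** There is a set $T$, determined by $(S,P)$, such that with probability at least $1-3/n$ we have $|T|\ge n^{2c+1}$ and
$$n\log\frac1{\mu_T(K)}+\log\frac1{\nu(K)}\le k+\sigma.\tag{3}$$

*Proof.* Given $(S,P)$, a *candidate* is an intersection of at most $r-1$ sets $A(P,K')$ with $\nu(K')>0$. The empty intersection is $\mathfrak D$. Every candidate contains $S$. A secret string is *bad for $T$* if it violates (3). Call $(S,P)$ *exceptional* if, for every candidate, the bad strings have $\nu$-mass greater than $1/n$.

Given $(S,P)$, draw $K_1,\dots,K_r$ independently from $\nu$. Put $T_0=\mathfrak D$ and $T_j=T_{j-1}\cap A(P,K_j)$. Let $\mathcal E$ be the event that each $K_j$ is bad for $T_{j-1}$. Then
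$$\Pr[\mathcal E]\ge n^{-r}\Pr[(S,P)\text{ is exceptional}].$$
On $\mathcal E$ we have $S\subseteq T_r$. Also, the densities $\mu_{T_{j-1}}(K_j)$ multiply to $|T_r|/u$, so
$$\prod_j\nu(K_j)\le2^{-r(k+\sigma)}(u/|T_r|)^n.$$

The set $T_r$ is determined by the tuple $(P,K_1,\dots,K_r)$. A uniform $S$ lies in a fixed set $T'$ with probability at most $(|T'|/u)^n$. Summing over the tuples and using $\Pr[P\mid S]\le1$ gives
$$\Pr[\mathcal E]\le2^{p+rk}\,2^{-r(k+\sigma)}=n^{-2r}.$$
So $(S,P)$ is exceptional with probability at most $1/n$. In that case, let $T=\mathfrak D$. Otherwise, let $T$ be a candidate whose bad strings have mass at most $1/n$. Then (3) fails with probability at most $2/n$.

It remains to bound $|T|$. The domain itself is large enough by (2). Over all pairs $(S,P)$, at most $2^{p+rk}$ other sets occur as candidates. By (2), the probability that $S$ lies in one of size less than $n^{2c+1}$ is at most $2^{p+rk}(n^{2c+1}/u)^n\le n^{-n}$. ∎

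Our attack first estimates $\mu_T(K)$. It then repeatedly queries the fresh element most likely to be accepted. Either that element is already a good bet, or its answer reveals roughly $H(\mu_T(K))$ bits or more.

**Theorem 4.** Let $n$ be sufficiently large, $t\le n^c$, and $n^{-c}\le\varepsilon\le1/2$. Suppose that a steady filter satisfies (2), and that no unbounded $t$-query adversary wins `LFAGame` with probability above $(1+1/n)\varepsilon$. Then
$$k+p/r\ge\Phi(n,t,\varepsilon)-n^{5/6}.$$
If $p=0$, the same holds with `LABGame` in place of `LFAGame`.

*Proof.* Suppose the bound fails. Then $k+\sigma\le\Phi-\frac12n^{5/6}$. Our adversary uses only $S$, $P$ and membership queries, so it also covers the last sentence of the theorem.

Put $\theta=n^{-1/5}$ and $\delta_0=\min(\varepsilon,\theta n/t)$, with $\delta_0=\varepsilon$ if $t=0$. Then $\delta_0\ge n^{-c}$, and
$$\Phi\le n\log(1/\delta_0)+O(\theta n\log n)=n\log(1/\delta_0)+o(n^{5/6}).$$
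Take $T$ from Lemma 6, and write $\mu=\mu_T(K)$. Whenever the conclusion of that lemma holds,
$$\mu\ge2^{-(k+\sigma)/n}\ge(1+\theta)\delta_0\qquad\text{and}\qquad\frac{n+t}{|T|}\le\frac{2\delta_0}n.\tag{4}$$

**Case 1: $\delta_0=\varepsilon$.** The adversary bets on a uniform element of $T$. By (4), it wins with probability at least $(1-3/n)(1+\theta-2/n)\varepsilon$. This exceeds $(1+1/n)\varepsilon$, a contradiction.

**Case 2: $t\delta_0=\theta n$.** The adversary works in two phases.

In the first phase, it queries $t_0=\lceil\theta t\rceil\le2\theta t$ independent uniform elements of $T$. Let $\hat\mu$ be the fraction accepted. Let $\mathcal G$ be the event that the conclusion of Lemma 6 holds and $|\hat\mu-\mu|\le\theta\mu$. By (4) and the Chernoff bound,
$$\Pr[\neg\mathcal G]\le3/n+2e^{-\theta^4n/3}\le4/n.$$

The second phase has $t-t_0$ rounds. Let $V_i$ be the adversary's view before round $i$. Among the unqueried elements outside $S$, it finds the $x_i$ that maximizes
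$$q_i=\Pr[x_i\in A(P,K)\mid V_i].$$

- If $q_i>(1+\theta)\varepsilon$, it *stops* and bets on $x_i$.
- If $q_i<n^{-c}/2$, it *gives up*.
- Otherwise, it queries $x_i$. Let $\iota_i$ be minus the logarithm of the probability, given $V_i$, of the answer received.

If it gives up or runs out of rounds, it bets arbitrarily.

We now find one execution with four properties.

1. *The adversary does not stop.* It wins with probability at least $(1+\theta)\varepsilon\Pr[\text{stop}]$. Hence $\Pr[\text{stop}]\le(1+1/n)/(1+\theta)\le1-\theta/2$.

2. *The event $\mathcal G$ holds.* This fails with probability at most $4/n$.

3. *In every round, $\Pr[\neg\mathcal G\mid V_i]\le\theta$.* These conditional probabilities form a nonnegative martingale. By Doob's maximal inequality, the property fails with probability at most $4/(\theta n)$.

4. *The answers carry nearly their expected information:*
$$\sum_i\iota_i\ge(1-\theta)\sum_iH(q_i)-\frac{\Lambda\ln n}\theta,\qquad\text{where }\Lambda=c\log n+2.\tag{5}$$
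Here the sums run over the rounds in which a query is made. In those rounds $n^{-c}/2\le q_i\le3/4$, so $0\le\iota_i\le\Lambda$. With $a=\theta/\Lambda$, this gives $e^{-a\iota_i}\le1-a(1-\theta)\iota_i$. Since $\mathbb E[\iota_i\mid V_i]=H(q_i)$, the process $\exp\big(a\sum_i((1-\theta)H(q_i)-\iota_i)\big)$ is a supermartingale. By Markov's inequality, (5) fails with probability at most $1/n$.

Since $5/n+4/(\theta n)<\theta/2$, some execution of positive probability has all four properties. Fix it. From now on, $K$ and $\mu$ denote their values in this execution.

The estimate $\hat\mu$ is part of $V_i$, and on $\mathcal G$ the accepted density in $T$ is at least $\hat\mu/(1+\theta)$. By properties 2 and 3, the conditional expectation of this density given $V_i$ is at least
$$\frac{1-\theta}{1+\theta}\,\hat\mu\ge(1-3\theta)\mu.$$
This expectation is also the average of $\Pr[x\text{ is accepted}\mid V_i]$ over $x\in T$, which is at most $q_i+(n+t)/|T|$. Using (4) and property 1, we get
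$$(1-4\theta)\mu\le q_i\le(1+\theta)\varepsilon$$
in every round. In particular, the adversary never gives up.

Put $\delta=(1-6\theta)\mu$. Since $(1-6\theta)(1+\theta)\le(1-\theta)(1-4\theta)$, we have $\delta\le(1-\theta)\varepsilon$. It follows that $\delta\le q_i\le1-\delta$. So $H(q_i)\ge H(\delta)$ in all $t-t_0\ge(1-2\theta)t$ rounds.

Given $(S,P)$ and the adversary's coins, the secret has distribution $\nu$ and determines every answer. Thus $\nu(K)$ is at most the conditional probability of the observed answers, which is at most $2^{-\sum_i\iota_i}$. Combining this with (3) and (5),
$$k+\sigma\ge n\log\frac1\mu+\sum_i\iota_i\ge n\log\frac1\delta+(1-3\theta)\,tH(\delta)-O(\theta n)\ge(1-3\theta)\Phi-O(\theta n).$$
By Lemma 1(b), the right side is $\Phi-o(n^{5/6})$. This contradicts $k+\sigma\le\Phi-\frac12n^{5/6}$. ∎

### 5.4 The Optimal Memory

We can now state the main result. Memory is measured in the worst case over sets and coins, and adversaries are computationally unbounded.

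**Theorem 5.** Fix $c\ge1$. Let $n\to\infty$, with $t\le n^c$, $n^{-c}\le\varepsilon\le1/2$ and $\lambda=n^{\Omega(1)}$.

(a) If $\lambda,\log u\le n^{1/6}$, there is a polynomial-time steady filter that is $(n,t,\varepsilon)$-secure in all four games and uses $\Phi+o(n)$ secret bits. Its only public part is the model, which may be empty.

(b) If $u\ge n^{3c+3}$, every steady filter that is $(n,t,\varepsilon)$-secure in `LABGame`, `LFAGame` or `LBPGame` uses at least $\Phi-o(n)$ bits in total.

(c) If $u=n^{\omega(1)}$, every steady filter that is $(n,t,\varepsilon)$-secure in `LFAGame` or `LBPGame` and has $o(n\log u/\log n)$ public bits uses at least $\Phi-o(n)$ secret bits.

*Proof.* (a) Let $\delta$ be $\delta^*$ rounded down to precision $L=\lceil(c+2)\log n\rceil$, and take $\rho\equiv\delta$. By Lemma 1, we have $n+(t+1)\delta\le5n$ and
$$W_\rho(S)+(t+1)H(\delta)\le\Phi+O(1).$$
Apply Theorem 2 with $t+1$ queries and $N=5n$, and then Lemma 2. The resulting profit bound $2^{1-\lambda}/\varepsilon$ is negligible.

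For (b) and (c), security bounds the winning probability by $\varepsilon+\mathrm{negl}(\lambda)\le(1+1/n)\varepsilon$. We may assume that the number of bits being bounded is at most $\Phi$. By Lemma 1(b), $\Phi\le(c+1)n\log n$.

(b) The filter is secure in `LABGame`. Treat its whole state as secret, and apply Theorem 4 with $p=0$ and $r=1$. Condition (2) follows from $u\ge n^{3c+3}$.

(c) Take $r=\lfloor\log u/(3(c+1)\log n)\rfloor$. Then $rk/n\le\frac13\log u$, and the other terms on the right of (2) are $o(\log u)$. Since $p/r=o(n)$, Theorem 4 gives the claim. ∎

## 6 Evaluation

Table 1 evaluates the formula for $\varepsilon=0.01$. The entries are limits as $n\to\infty$, obtained by minimizing numerically over $\delta$. They are not measurements of an implementation. For comparison, the last row shows the bound of [20] with its hidden constant set to $1$.

**Table 1.** Optimal memory per key against unbounded adversaries, for $\varepsilon=0.01$.

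| Queries per key, $t/n$ | $0$ | $1$ | $10$ | $10^2$ | $10^3$ | $10^6$ |
|---|---|---|---|---|---|---|
| Optimal rate $\delta^*$ | $0.01$ | $0.01$ | $0.01$ | $1.5\cdot10^{-3}$ | $1.1\cdot10^{-4}$ | $6.0\cdot10^{-8}$ |
| Optimal bits per key, $\Phi/n$ | $6.6$ | $6.7$ | $7.5$ | $11.0$ | $14.8$ | $25.5$ |
| $\log(1/\varepsilon)+t/n$ | $6.6$ | $7.6$ | $16.6$ | $106.6$ | $1006.6$ | $\approx10^6$ |

For small query budgets, the best filter runs at the target rate and pays $H(\varepsilon)$ bits per query. For large budgets, it runs at a much lower rate than required. The larger table then costs less than it saves, because rarer false positives reveal less about the secret.
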